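# Off-Policy Evaluation in Heterogeneous Partially Observed Markov Decision Processes with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider off-policy evaluation from $n$ units observed for $T$ periods, each following its own partially observed Markov decision process (POMDP). Under mixing and overlap, Hu and Wager obtained a rate that depends only on $nT$. We ask whether units and periods remain interchangeable when each unit has at most $S$ states, and find that they do not. Up to logarithmic factors, the minimax mean-squared error for the units' average long-run value is $T^{-1}n^{-\theta_S}$, with $\theta_S<1$ even for two states. The exponent is the probability that a planar Brownian motion reaches a circle determined by the overlap before it hits the set of possible eigenvalues. We also find the rate for fully observed two-state units. Both rates can be polynomially slower than the $1/(nT)$ available under common dynamics, so heterogeneity has a cost that no bias correction removes.

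## 1 Introduction

A micro-randomized trial can spend its budget on more participants or on longer follow-up. The choice matters because participants differ. A prompt to exercise may affect one person's mood for hours and another's for days, and mood is usually not recorded.

Hu and Wager (2023) study this setting by giving each unit its own POMDP. With mixing time $t_0$ and overlap constant $\zeta$, their partial history importance weighting estimator has mean-squared error $O((nT)^{-2/(2+t_0\zeta)})$ for the average value of the sampled units. They prove a matching lower bound for $n=1$. In their upper bound heterogeneity is free: $n$ different units do as well as one unit observed for $nT$ periods.

Their hard instances have a growing number of hidden states, and they ask what happens if this number is bounded. When all units share their dynamics, a classical extrapolation argument gives the rate $1/(nT)$; see Remark 1. In particular, any one unit can be evaluated at rate $1/T$. Our question concerns aggregation. *If each of $n$ different units can be evaluated at rate $1/T$, how well can their average be evaluated?*

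The table gives the answer, ignoring logarithmic factors. Its third column shows the follow-up at which the population value can be estimated with root-$n$ accuracy. The example takes $e^{-1/t_0}=0.9$ and $e^\zeta=2$.

| Model for each unit | Error for the sample average | Follow-up $T$ | Example |
|---|---|---|---|
| Any POMDP (bound of Hu and Wager) | $(nT)^{-2/(2+t_0\zeta)}$ | $n^{t_0\zeta/2}$ | $n^{3.29}$ |
| POMDP with at most $S$ states | $T^{-1}n^{-\theta_S}$ | $n^{1-\theta_S}$ | $n^{0.56}$ for $S=2$ |
| Two observed states, $t_0\zeta>1$ | $(nT)^{-1}+T^{-2}n^{-\vartheta}$ | $n^{(1-\vartheta)/2}$ | $n^{0.26}$ |

We prove upper and lower bounds for the last two rows. As $S\to\infty$, the exponent $\theta_S$ decreases to $2/(2+t_0\zeta)$. Thus a bound on the number of states makes the dependence on $T$ parametric, while a nonparametric exponent survives in $n$.

### 1.1 Modeling Heterogeneous Dynamics

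We observe covariates $X_{i,t}$, actions $W_{i,t}$ from a finite set, and real outcomes $Y_{i,t}$, for $i\le n$ and $t\le T$. The target policy $\pi$ and behavior policy $\pi_0$ are known maps from covariates to action probabilities. Apart from the bound $S\ge2$, the setting is that of Hu and Wager.

**Model 1.** Unit $i$ has a state $Z_{i,t}=(X_{i,t},H_{i,t})$ taking at most $S$ values, where $H_{i,t}$ is hidden. Given the past, $W_{i,t}$ is drawn from $\pi_0(X_{i,t})$, and then $(Y_{i,t},Z_{i,t+1})$ is drawn from a kernel that depends on $(Z_{i,t},W_{i,t})$. This kernel is the unit's *type*. Units are independent, with types drawn from a population $\mathcal D$, and each starts from its stationary law under $\pi_0$.

**Assumption 1.** Let $\rho=e^{-1/t_0}$. For every type, the state transition matrices under $\pi$ and $\pi_0$ contract total variation distance by a factor of at most $\rho$.

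**Assumption 2.** For some $\zeta>0$, we have $\pi_a(x)\le e^\zeta\pi_{0,a}(x)$ for all $a,x$.

**Assumption 3.** Given type, state and action, the outcome has mean in $[-1,1]$ and second moment at most $M$, where $M\ge1$.

Let $V_i$ be unit $i$'s stationary mean outcome under $\pi$. The estimands are
$$\overline V=\frac1n\sum_{i=1}^nV_i,\qquad V=\mathbb E[V_i].$$
Throughout, $L=\log n$. Positive constants $c,C,n_0$ depend only on $S,t_0,\zeta,M$ and may change between occurrences.

### 1.2 Related Work

For Markov decision processes (MDPs) with common dynamics, Liao, Klasnja and Murphy (2021) and Kallus and Uehara (2022) obtain parametric rates. Mehrabi and Wager (2024) weaken the distributional overlap condition behind such results. Zhang and Jiang (2024) study a common POMDP under coverage conditions. Bian et al. (2023) allow heterogeneity and reach $1/(nT)$ up to logarithms, using an additive model for the unit effects. For Model 1, the best bounds we know of are the upper bound of Hu and Wager and the trivial lower bound $1/(nT)$.

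The types are incidental parameters in the sense of Neyman and Scott (1948). In regular likelihood models, higher-order corrections permit standard inference when $n=o(T^q)$, for any fixed $q$ (Bonhomme, Jochmans and Weidner, 2024). Our lower bounds rule out a uniform result of this kind in Model 1. Chernozhukov et al. (2013) and Browning and Carro (2014) study identification in heterogeneous dynamic panels. The observation that averaging simple dynamics can produce complicated ones goes back at least to Granger (1980).

Our tools have several sources. The estimator combines polynomial extrapolation of sequences (Cabay and Jackson, 1976; Scieur, d'Aspremont and Bach, 2016) with a Faber-type polynomial, as used in iterative linear solvers (Eiermann, Niethammer and Varga, 1985). The lower bounds combine moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with duality and complex analysis, following Polyanskiy and Wu (2019). For MDPs we reuse observed transitions as in Mandel et al. (2016).

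## 2 Off-Policy Evaluation via Extrapolated History Weighting

Fix a unit. Write $P$ for its transition matrix under $\pi$, and $r(z)$ for its mean outcome under $\pi$ in state $z$. Let $\mu$ and $\nu$ be its stationary laws under $\pi_0$ and $\pi$. Weighting a history of length $k+1$ estimates
$$v_k=\mu P^kr$$
with standard error roughly $e^{\zeta k/2}/\sqrt T$. The sequence $v_k$ tends to $V_i=\nu r$ in a way governed by the eigenvalues of $P$. Our exponent compares these eigenvalues with the growth rate $e^{\zeta/2}$.

**Definition 1.** A compact set $E\subset\{z\in\mathbb C:|z|\le\rho\}$ is *admissible* if it contains $\rho$, is star-shaped about $0$, and is symmetric under conjugation. For $R>1$, let $\theta(E,R)\in(0,1)$ be the probability that planar Brownian motion started at $1$ reaches $\{|z|=R\}$ before $E$.

**Definition 2.** Let $E_S$ consist of all eigenvalues, other than $1$, of stochastic matrices of order at most $S$ that contract total variation by a factor of at most $\rho$. Set
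$$\theta_S=\theta(E_S,e^{\zeta/2}).$$

**Proposition 2.1.** *The set $E_S$ is admissible, $\theta_S$ is nonincreasing in $S$, and*
$$\theta_S=\frac2{2+t_0\zeta}+O(S^{-2})\qquad\text{as }S\to\infty.$$
*Furthermore, $E_2=[-\rho,\rho]$ and*
$$\theta_2=\frac{I(1)}{I(e^{\zeta/2})},\qquad I(y)=\int_\rho^y\frac{dx}{\sqrt{(x^2-\rho^2)(e^{2\zeta}-\rho^2x^2)}}.\tag{1}$$

For large $t_0$, formula (1) gives $\theta_2\asymp t_0^{-1/2}$, whereas the unrestricted exponent is of order $t_0^{-1}$.

Our estimator combines history lengths using the product of two polynomials. The first is common to all units and is small at every possible eigenvalue.

**Lemma 2.2.** *Let $E$ be admissible, $R>1$ and $\theta=\theta(E,R)$. For all large $n$ there is a real polynomial $h(z)=\sum_{k\le K}h_kz^k$, with $K\le CL$ and $h(1)=1$, such that*
$$|h_k|\le Cn^{(1-\theta)/2}R^{-k},\qquad |h(z)|\le CL^4n^{-\theta/2}\quad\text{if }\operatorname{dist}(z,E)\le L^{-2}.$$
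*Here $C$ depends only on $E$ and $R$.*

The second polynomial is fitted to the unit. Put $N=\lfloor T/4\rfloor$ and, for $k\le N$, define
$$\Psi_{t,k}=Y_{t+k}\prod_{s=t}^{t+k}\frac{\pi_{W_s}(X_s)}{\pi_{0,W_s}(X_s)},\qquad \hat v_k=\frac1N\sum_{t=1}^N\Psi_{t,k},\qquad \tilde v_k=\frac1N\sum_{t=2N+1}^{3N}\Psi_{t,k}.$$
These are partial history estimates from the two halves of the trajectory. Let $d=S-1$ and $B=\{(1+\rho)/(1-\rho)\}^d$. Choose the coefficients of $\hat q(z)=\sum_{j=0}^d\hat q_jz^j$ to solve the linear program
$$\min_q\ \max_{0\le k<d}\Big|\sum_{j=0}^dq_j(\hat v_{k+j+1}-\hat v_{k+j})\Big|\quad\text{subject to}\quad\sum_jq_j=1,\quad\sum_j|q_j|\le B.\tag{2}$$
Take $h$ from Lemma 2.2 with $E=E_S$ and $R=e^{\zeta/2}$, and write $(h\hat q)_k$ for the coefficients of the product. We report
$$\widehat V_i=\sum_k(h\hat q)_k\,\tilde v_k,\qquad\widehat V=\frac1n\sum_i\widehat V_i.$$
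The two reductions in bias multiply: $\hat q$ contributes $T^{-1/2}$ and $h$ contributes $n^{-\theta_S/2}$.

**Theorem 2.3.** *Under Model 1 and Assumptions 1–3, if $n\ge n_0$ and $T\ge CL$, then*
$$\mathbb E[(\widehat V-\overline V)^2]\le\frac{CL^{4S+8}}{Tn^{\theta_S}},\qquad\mathbb E[(\widehat V-V)^2]\le\frac{CL^{4S+8}}{Tn^{\theta_S}}+\frac2n.$$

The hidden states need not be identifiable, and the eigenvalues need not be distinct.

**Corollary 2.4.** *Fix $\mathcal D$ with $\operatorname{Var}[V_i]>0$, and let $\hat\sigma^2$ be the sample variance of the $\widehat V_i$. If $n\to\infty$ and $T\ge n^{1-\theta_S}L^{4S+9}$, then $\sqrt n(\widehat V-V)/\hat\sigma\Rightarrow N(0,1)$.*

### 2.1 Proof of Theorem 2.3

We condition on the unit's type. Let $\mathcal F_t$ contain its history up to and including $Z_t$, before $W_t$ is drawn. Proposition 2.1 and all lemmas are proved in Appendix B.

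**Lemma 2.5.** *We have $\mathbb E[\Psi_{t,k}\mid\mathcal F_t]=(P^kr)(Z_t)$. From any initial distribution, the average of $\Psi_{t,k}$ over $N$ consecutive times has variance at most $C(k+1)e^{\zeta k}/N$.*

The next bound is deterministic.

**Lemma 2.6.** *Let $\varepsilon=\max_{k\le2d}|\hat v_k-v_k|$ and $0<\delta\le(1-\rho)/6$. For every state distribution $\mu'$ and polynomial $h$ with $h(1)=1$,*
$$|\mu'h(P)\hat q(P)r-V_i|\le C\delta^{-S}\big(\varepsilon+\|\mu'-\mu\|_1\big)\max_{\operatorname{dist}(z,E_S)\le3\delta}|h(z)|.$$

Condition on $\mathcal F=\mathcal F_{2N+1}$, which determines $\hat q$. Then $\mathbb E[\tilde v_k\mid\mathcal F]=\mu'P^kr$, where $\mu'$ averages the conditional laws of $Z_{2N+1},\dots,Z_{3N}$. Mixing gives $\|\mu'-\mu\|_1\le C/T$. Lemmas 2.2 and 2.6, with $\delta=L^{-2}/3$, yield
$$\big|\mathbb E[\widehat V_i\mid\mathcal F]-V_i\big|\le CL^{2S+4}n^{-\theta_S/2}(\varepsilon+1/T).$$
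Lemma 2.5 gives $\mathbb E[\varepsilon^2]\le C/T$.

Next, $|(h\hat q)_k|\le Cn^{(1-\theta_S)/2}e^{-\zeta k/2}$, because $\hat q$ has bounded degree and coefficients. Adding the conditional standard deviations of the $O(L)$ terms gives
$$\operatorname{Var}[\widehat V_i\mid\mathcal F]\le CL^3n^{1-\theta_S}/T.$$
Hence, for every type and so also after averaging over types,
$$\big(\mathbb E[\widehat V_i-V_i]\big)^2\le\frac{CL^{4S+8}}{Tn^{\theta_S}},\qquad\mathbb E[(\widehat V_i-V_i)^2]\le\frac{CL^{4S+8}n^{1-\theta_S}}T.\tag{3}$$
The errors $\widehat V_i-V_i$ are i.i.d., which proves the first bound. The second follows from $\mathbb E[(\overline V-V)^2]\le1/n$. ∎

Under the conditions of Corollary 2.4, (3) shows that $\sqrt n(\widehat V-\overline V)$ and $n^{-1}\sum_i(\widehat V_i-V_i)^2$ tend to zero in probability. The corollary follows from the central limit theorem for the $V_i$.

**Remark 1.** If all units have the same type, average the $\hat v_k$ across units, solve (2) once, and report $\sum_j\hat q_j\hat v_j$. Now $\mathbb E[\varepsilon^2]\le C/(nT)$. Lemma 2.6, with $h=1$, $\mu'=\mu$ and fixed $\delta$, gives mean-squared error $O(1/(nT))$.

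## 3 Lower Bounds for Policy Evaluation with Heterogeneous Units

One might hope to close the gap between Theorem 2.3 and Remark 1 by correcting each unit's bias more carefully. The next result shows that this is impossible.

**Theorem 3.1.** *Suppose there are no covariates and two actions, treatment and control. Let $\pi$ always treat, and let $\pi_0$ treat with probability $e^{-\zeta}$. For $n\ge n_0$ and $T\ge L$,*
$$\inf_{\widehat V}\sup_{\mathcal D}\mathbb E[(\widehat V-\overline V)^2]\ge\frac c{Tn^{\theta_S}L^{1-\theta_S}},$$
*where $\mathcal D$ ranges over populations satisfying Model 1 and Assumptions 1–3. The same bound holds for estimating $V$.*

The follow-up required in Corollary 2.4 is therefore necessary, up to logarithms, for uniform root-$n$ accuracy.

The hard populations consist of units whose response to treatment has size about $T^{-1/2}$. The eigenvalues of such a unit cannot be learned from its own data. Across units, one then sees only a mixture of geometric sequences with ratios in $E_S$.

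### 3.1 Proof of Theorem 3.1

Suppose two populations have values $2\Delta$ apart, and the laws of their $n$-unit data sets are within total variation $1/2$. By Le Cam's method, every estimator satisfies, under one of them,
$$\mathbb E[(\widehat V-V)^2]\ge\frac{\Delta^2}4,\qquad\mathbb E[(\widehat V-\overline V)^2]\ge\frac{\Delta^2}8-\frac{\operatorname{Var}[V_i]}n.\tag{4}$$
We construct the populations from a dual of Lemma 2.2. For a measure, $\|\cdot\|$ denotes the total variation norm.

**Lemma 3.2.** *Let $E$ be admissible, $R>1$ and $\theta=\theta(E,R)$. There is $c>0$ such that, for every $\epsilon\in(0,1]$, some finitely supported complex measure $\kappa$ on $E$, with moments $\kappa_k=\int\lambda^kd\kappa$, satisfies*
$$\|\kappa\|\le1,\qquad\sum_{k\ge0}R^{-2k}|\kappa_k|^2\le\epsilon^2,\qquad\operatorname{Re}\int\frac{d\kappa(\lambda)}{1-\lambda}=c\epsilon^\theta.$$

*The types.* For $\lambda\in E_S$, choose a matrix $P_\lambda$ as in Definition 2 and a right eigenvector $f$ for $\lambda$. Normalize so that $f(o)=\|f\|_\infty=1$ at some state $o$. Treatment moves the hidden state by $P_\lambda$, and control sends it to $o$. For complex $|\beta|\le1$, set
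$$b=\frac{1-\rho}2\operatorname{Re}\Big[\beta\,\frac{1-f}{1-\lambda}\Big],\qquad\|b\|_\infty\le1.$$
Given states and actions, the outcomes are independent signs with means $a\,b(H_t)$, where $a\in[-1,1]$. All assumptions hold. Since $f$ has stationary mean zero under $P_\lambda$,
$$V_i=a\,\frac{1-\rho}2\operatorname{Re}\frac\beta{1-\lambda}.\tag{5}$$

*The populations.* Apply Lemma 3.2 with $E=E_S$ and $R=e^{\zeta/2}$. Draw $\lambda$ from $|\kappa|/\|\kappa\|$ and put $\beta=\|\kappa\|\,(d\kappa/d|\kappa|)(\lambda)$. Then $\mathbb E[\beta g(\lambda)]=\int g\,d\kappa$ for every $g$.

Let $m=\lceil L\rceil$. Bernstein's inequality states that $|g'(0)|\le m\max_{[-1,1]}|g|$ for polynomials of degree at most $m$. By Hahn–Banach, there is a signed measure $\tau$ on $[-1,1]$ with $\|\tau\|\le1/2$ and $\int g\,d\tau=g'(0)/(2m)$ for these polynomials. Add $\tau^+$ to the reflection of $\tau^-$ and put the remaining probability at zero. This defines a variable $x\in[-1,1]$ with
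$$\mathbb P[x=0]\ge\tfrac12,\qquad\mathbb E[x]=\frac1{2m},\qquad\mathbb E[x^j]=0\quad\text{for odd }3\le j\le m.$$
Draw $x$ independently of $(\lambda,\beta)$. The populations $\mathcal D_\pm$ use $a=\pm a_0x$, where $a_0^2=m/(9T)\le1$.

*Their distance.* Generate the stationary process from actions extending into the infinite past, and reveal the whole action sequence $W$. Let $\mathbb P_0$ be the law of one unit's data when $a=0$. The likelihood ratios under $\mathcal D_\pm$ are
$$\Lambda_\pm=\sum_{J\subset\{1,\dots,T\}}(\pm a_0)^{|J|}\,\mathbb E[x^{|J|}]\,\gamma_J(W)\prod_{t\in J}Y_t,\qquad\gamma_J(W)=\mathbb E\Big[\prod_{t\in J}b(H_t)\Bigm|W\Big],$$
where the last expectation also averages over $(\lambda,\beta)$. The atom at zero gives $\Lambda_\pm\ge1/2$. Under $\mathbb P_0$, the products of outcomes are orthonormal given $W$. The chi-squared divergence between the two one-unit laws therefore satisfies
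$$\chi^2\le2\,\mathbb E_0[(\Lambda_+-\Lambda_-)^2]=8\sum_{|J|\text{ odd}}a_0^{2|J|}\big(\mathbb E[x^{|J|}]\big)^2\,\mathbb E[\gamma_J^2].$$

Suppose exactly $k$ treatments separate time $t$ from the preceding control. This has probability at most $R^{-2k}$. Given $\lambda$, the conditional mean of $f(H_t)$ is then $\lambda^k$, so $|\gamma_{\{t\}}|\le\sum_{j<k}|\kappa_j|$. Young's convolution inequality gives
$$\mathbb E[\gamma_{\{t\}}^2]\le\sum_k\Big(\sum_{j<k}R^{-(k-j)}R^{-j}|\kappa_j|\Big)^2\le\frac{\epsilon^2}{(R-1)^2}.$$
The terms with $3\le|J|\le m$ vanish. For $j>m$ we use $|\gamma_J|\le1$ and $\binom Tja_0^{2j}\le(em/(9j))^j\le3^{-j}$. Thus
$$\chi^2\le C\epsilon^2/m+4\cdot3^{-m}.$$

Take $\epsilon^2=cm/n$ with $c$ small. For large $n$ we have $\chi^2\le1/(2n)$, so Pinsker's inequality bounds the total variation between the $n$-unit laws by $1/2$. By (5), the population values are $\pm\Delta$ with
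$$\Delta^2\asymp\frac{a_0^2\,\epsilon^{2\theta_S}}{m^2}\asymp\frac1{Tn^{\theta_S}L^{1-\theta_S}}.$$
Finally, $\operatorname{Var}[V_i]/n\le a_0^2/n=o(\Delta^2)$ uniformly in $T$, since $\theta_S<1$. The result follows from (4). ∎

### 3.2 Comparison with Fully Observed Units

To separate the effect of hidden states from that of heterogeneity, we take $S=2$ and reveal the state. For $t_0\zeta>1$, define
$$\vartheta=\theta\big([0,\rho],\sqrt{\rho e^\zeta}\big)=\frac{\tilde I(1)}{\tilde I(\sqrt{\rho e^\zeta})},\qquad\tilde I(y)=\int_\rho^y\frac{dx}{\sqrt{x(x-\rho)(e^\zeta-x)}}.\tag{6}$$
Both the set and the circle are smaller than those defining $\theta_2$, so $\theta_2<\vartheta<1$.

**Theorem 3.3.** *Consider Model 1 with $X_{i,t}\in\{0,1\}$ and no hidden state, under Assumptions 1–3. Let $t_0\zeta>1$, $n\ge n_0$ and $T\ge CL^3$. For every pair of policies,*
$$\inf_{\widehat V}\sup_{\mathcal D}\mathbb E[(\widehat V-\overline V)^2]\le C\Big(\frac1{nT}+\frac{\log^{10}(nT)}{T^2n^\vartheta}\Big).$$
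*For the policies of Theorem 3.1, which ignore the state,*
$$\inf_{\widehat V}\sup_{\mathcal D}\mathbb E[(\widehat V-\overline V)^2]\ge c\Big(\frac1{nT}+\frac1{T^2n^\vartheta L^4}\Big).$$
*The lower bound also holds for $V$, as does the upper bound after adding $2/n$.*

Here the difficult units enter one of their states with probability about $1/T$ per period. They visit it too rarely to reveal how long visits would last under $\pi$.

**Remark 2.** Neither lower bound comes from a failure of distributional overlap. The proof of Lemma 2.6 gives a polynomial $q^*$, feasible in (2), with $\nu=\mu q^*(P)$. Assumption 2 gives $\mu P^k\le e^{\zeta k}\mu$ entrywise. Every type in Model 1 therefore satisfies
$$\nu\le Be^{\zeta d}\mu.\tag{7}$$

## 4 Discussion

When units have few states but different dynamics, the total number of observations does not determine accuracy. For the sample average, doubling follow-up halves the minimax rate, while doubling enrollment divides it by only $2^{\theta_S}$. For the population value, root-$n$ inference needs follow-up that is polynomial, but always sublinear, in enrollment.

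These are worst-case results. The hard populations depend on $n$ and $T$, and a fixed population or a different pair of policies may be easier. Our estimator uses known bounds on $S$ and $t_0$. We have not determined the exact logarithmic factors, or the exponent for MDPs with more than two states.

## References

- Bian, Z., Shi, C., Qi, Z. and Wang, L. (2023). Off-policy evaluation in doubly inhomogeneous environments. arXiv:2306.08719.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- Browning, M. and Carro, J. (2014). Dynamic binary outcome models with maximal heterogeneity. *J. Econometrics* 178.
- Cabay, S. and Jackson, L. (1976). A polynomial extrapolation method for finding limits and antilimits of vector sequences. *SIAM J. Numer. Anal.* 13.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
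- Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
- Eiermann, M., Niethammer, W. and Varga, R. (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* 47.
- Garnett, J. and Marshall, D. (2005). *Harmonic Measure.* Cambridge University Press.
- Granger, C. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51, 1561–1585.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
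- Liao, P., Klasnja, P. and Murphy, S. (2021). Off-policy estimation of long-term average outcomes with applications to mobile health. *J. Amer. Statist. Assoc.* 116.
- Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI.*
- Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Scieur, D., d'Aspremont, A. and Bach, F. (2016). Regularized nonlinear acceleration. *NeurIPS.*
- Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

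# Supplemental Materials

## A Proof of Theorem 3.3

In this section $E=[0,\rho]$ and $R=\sqrt{\rho e^\zeta}>1$.

### A.1 A lower bound

For the term $1/(nT)$, apply (4) to two populations whose outcomes are all independent signs with mean $\pm c/\sqrt{nT}$.

For the other term, index types by $(\alpha,\lambda)\in[0,\rho]^2$. Control sends the state to $0$. Treatment sends it to $1$ with probability $\alpha$ from state $0$, and with probability $\lambda$ from state $1$. Let $Y_t=X_t$. The assumptions hold, and
$$V_i=\frac\alpha{1-\lambda+\alpha}.$$

*The populations.* Put $m=\lceil L\rceil$, $\alpha_0=1/(4T)$ and $\bar\alpha=\alpha_0/(2m^2)$. Markov's polynomial inequality states that $\bar\alpha|g'(0)|\le\max_{[0,\alpha_0]}|g|$ when $\deg g\le m$. Hence some signed measure $\tau$ on $[0,\alpha_0]$, with $\|\tau\|\le1$, satisfies $\int g\,d\tau=\bar\alpha g'(0)$ for all such $g$. Take $\kappa$ from Lemma 3.2. Since $E$ is real, we may replace $\kappa$ by its real part.

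The positive and negative parts of $\tau\otimes\kappa$ have equal mass, at most $1/2$. Complete them to populations $\mathcal D_\pm$ with an atom at $(\alpha_0,\rho)$. Expanding $V_i$ in powers of $\alpha$ shows that their values differ by
$$c\bar\alpha\epsilon^\vartheta+O(\alpha_04^{-m}).\tag{8}$$

*Their distance.* Let $Q_{\alpha,\lambda}$ be the law of the states and actions over $2T$ transitions from state $0$. Its last $T$ periods are within total variation $\rho^T$ of a stationary trajectory. As $n\rho^T\to0$, it suffices to compare the mixtures $Q_\pm$ of these laws.

Write $Q_{\alpha,\lambda}=\sum_j\alpha^jG_{j,\lambda}$. For complex $|\alpha|\le1/T$, its $\ell^1$ norm is at most $(1+2/T)^{2T}\le e^4$. Cauchy's estimate gives $\|G_{j,\lambda}\|_1\le e^4T^j$. Therefore
$$D:=Q_+-Q_-=D_1+D_2,\qquad D_1=\bar\alpha\int G_{1,\lambda}\,d\kappa,\qquad\|D_2\|_1\le C4^{-m}.$$

Let $Q_*=Q_{\alpha_0,\rho}$, so that $Q_++Q_-\ge Q_*$. A feasible path with action sequence $w$ has probability
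$$\mathbb P[w]\,\alpha^{n_{01}}(1-\alpha)^{n_{00}}\lambda^{n_{11}}(1-\lambda)^{n_{10}},$$
where $n_{xy}$ counts treated transitions from $x$ to $y$. Note that $(1-\alpha_0)^{2T}\ge1/2$. There are three cases.

- If $n_{01}\ge2$, then $D_1=0$.
- If $n_{01}=0$, then $|D_1|/Q_*\le4T\bar\alpha|\kappa_0|\le|\kappa_0|$.
- If $n_{01}=1$ and $n_{11}=k$, then $n_{10}\le1$ and $|D_1|/Q_*\le C\rho^{-k}(|\kappa_k|+|\kappa_{k+1}|)$. A union bound over the entrance time shows that these paths have total $Q_*$-probability at most $2T\alpha_0(e^{-\zeta}\rho)^k$.

Since $e^{-\zeta}/\rho=R^{-2}$, summing over paths gives $\sum D_1^2/Q_*\le C\epsilon^2$. Now $D^2\le D_1^2+2|D||D_2|$ and $|D|\le Q_++Q_-$. Thus
$$\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\sum\frac{D^2}{Q_++Q_-}\le C\epsilon^2+C4^{-m}.$$

Take $\epsilon^2=c/n$ with $c$ small. By subadditivity of squared Hellinger distance, the $n$-fold products of $Q_\pm$ are within total variation $1/4$ for large $n$. The gap (8) is at least $cn^{-\vartheta/2}/(TL^2)$, while $\operatorname{Var}[V_i]/n\le C/(nT^2)$. The claim follows from (4). ∎

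### A.2 An upper bound

We simulate the target policy at frequently visited states by reusing observed transitions. Importance weights are then needed only at a rare state.

*Counting visits.* Let $I_t$ be adapted indicators with conditional means $p_t$. For $\eta\in(0,1]$, the conditional mean of $e^{\pm\eta(I_t-p_t)}$ is at most $e^{\eta^2p_t}$. So, for $s\ge1$, with probability at least $1-2e^{-s}$,
$$\Big|\sum I_t-\sum p_t\Big|\le\eta\sum p_t+s/\eta.\tag{9}$$
Consider a two-state chain with stationary law $\mu$ and second eigenvalue $\xi\in[-\rho,\rho]$. The indicator $1\{X_{t+1}=x\}$ has conditional mean $(1-\xi)\mu(x)+\xi1\{X_t=x\}$. If $N_x$ counts visits to $x$ in $N$ periods, (9) gives
$$(1-\rho)|N_x-N\mu(x)|\le1+\eta\big(2N\mu(x)+N_x\big)+s/\eta.$$
Taking $\eta=(1-\rho)/8$, we obtain, from any starting state and with the same probability,
$$|N_x-N\mu(x)|\le N\mu(x)/2+Cs.\tag{10}$$

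*Pieces of a trajectory.* Fix a unit and its type. Put $\ell=\log(nT)$, $s=C_0\ell$ and $N=\lfloor T/2\rfloor$. Call a state *frequent* if it is visited at least $C_1s$ times in the first $N$ periods, where $C_0,C_1$ are large constants. Taking the constant in $T\ge CL^3$ large makes $\ell L^2/T$ as small as needed. In particular some state is frequent, and we label it $0$.

By (10), except with probability $4e^{-s}$, every frequent state has $N\mu(x)\ge C_1s/2$ and any other state has $\mu(x)\le C\ell/T$. Call such a first half *good*, and condition on one.

In the second half, accept period $t$ with probability $e^{-\zeta}\pi_{W_t}(X_t)/\pi_{0,W_t}(X_t)$. Given $\mathcal F_t$, acceptance has probability $e^{-\zeta}$, and an accepted transition has the law induced by $\pi$. A *piece* begins at an accepted visit to a frequent state and ends on the next arrival at a frequent state.

By the strong Markov property, the pieces starting from each frequent state can be realized as the initial terms of an infinite i.i.d. sequence, independently across starting states. By (9) and (10), except with probability $Ce^{-s}$, each frequent state $x$ supplies at least
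$$e^{-\zeta}N\mu(x)/8\tag{11}$$
complete pieces. We first analyze an estimator with access to the infinite sequences.

*Case 1: both states are frequent.* Each piece is one transition under $\pi$. Using each piece at most once, join them into a path of length $2J$ from state $0$, where $J=\lfloor cT\rfloor$. Report the mean outcome over its last $J$ periods. The bias is at most $2\rho^J\le C/(nT)$. The variance is at most $C/T$, by Lemma 2.5 with $\pi_0=\pi$.

By (10), except with probability $4e^{-s}$, this uses at most $3J\nu(x)+Cs$ pieces from each $x$. By (7), that is less than (11) for small $c$ and large $C_1$.

*Case 2: only state $0$ is frequent.* Let $\hat r_0$ average the first outcomes of $\lfloor cT\rfloor$ pieces. From further pieces, build $J=\lfloor cT/(K+1)\rfloor$ independent episodes, each starting at $0$ and cut off after periods $0,\dots,K$. Here $h$ and $K$ come from Lemma 2.2. This uses at most $2cT$ pieces, which is less than (11) because $\mu(0)\ge1/2$.

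An episode follows $\pi$ in state $0$ and $\pi_0$ in state $1$. Let $\omega_k$ be the product of the ratios $\pi/\pi_0$ over its periods $j\le k$ spent in state $1$. Report
$$\hat r_0+\frac1J\sum_{\text{episodes}}\ \sum_{k=0}^Kh_k\,\omega_k\,1\{X_k=1\}(Y_k-\hat r_0).\tag{12}$$

Write $\alpha=P(0,1)$ and $\xi=P(1,1)-\alpha$. By (7), $\alpha=(1-\xi)\nu(1)\le C\ell/T\le L^{-2}$. Since $-\alpha\le\xi\le\rho$, Lemma 2.2 gives $|h(\xi)|\le CL^4n^{-\vartheta/2}$. As $P^k(0,1)=\nu(1)(1-\xi^k)$, the mean of (12) given $\hat r_0$ is
$$\hat r_0+\nu(1)\{1-h(\xi)\}\{r(1)-\hat r_0\}.$$
This has variance at most $C/T$, and bias at most $2\nu(1)|h(\xi)|\le C\ell^5n^{-\vartheta/2}/T$.

For the conditional variance, put $\tilde P(x,y)=P(x,y)e^{\zeta y}$. A change of measure gives
$$\mathbb E\big[\omega_k^21\{X_k=1\}(Y_k-\hat r_0)^2\bigm|\hat r_0\big]\le2(M+\hat r_0^2)\,\tilde P^k(0,1).$$
Let $C_2=e^\zeta/(R^2-1)$ and $w=(C_2\alpha,1)^\top$. Using $P(1,1)\le\rho+\alpha$, we have $\tilde Pw\le R^2(1+C_2\alpha)w$ entrywise. Since $\alpha K\le C$, it follows that
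$$\tilde P^k(0,1)\le(\tilde P^kw)(0)\le C\alpha R^{2k},\qquad k\le K.$$
The expected conditional variance of (12) is thus at most $C(K+1)^2\alpha n^{1-\vartheta}/J$. In both cases,
$$|\text{bias}|\le\frac{C\ell^5}{Tn^{\vartheta/2}},\qquad\text{variance}\le\frac CT+\frac{C\ell^4n^{1-\vartheta}}{T^2}.\tag{13}$$

*The feasible estimator.* Let $\widehat V_i$ follow these rules, but return zero if the observed pieces run out. After a good first half this has probability at most $Ce^{-s}$. By (13) and Cauchy–Schwarz, it changes the bias by at most $C\sqrt{ne^{-s}}$, and it increases the mean-squared error by at most $Ce^{-s}$.

After any first half, $\widehat V_i$ is a combination of second-half outcomes with coefficients bounded by a fixed power of $n$, because $K\le CL$. Its conditional second moment is therefore at most $(nT)^{C_3}$, where $C_3$ does not depend on $C_0$. For large $C_0$, all exceptional events contribute $O(1/(nT))$ to the bias and mean-squared error. Thus (13) holds for $\widehat V_i$, with mean-squared error in place of variance. Averaging over the independent units completes the proof. ∎

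## B Proof of Technical Lemmas

For admissible $E$, let $\Omega=\{|z|<R\}\setminus E$. Let $u(z)$ be the probability that Brownian motion from $z$ leaves $\Omega$ through the circle, so that $u(1)=\theta$. We use two classical facts; see Garnett and Marshall (2005).

1. The domain $\Omega$ is doubly connected, with nondegenerate complementary components. So there is a conformal map $\phi$ of $\Omega$ onto an annulus $\{1<|w|<e^\gamma\}$ with $\log|\phi|=\gamma u$. We rotate it so that $\phi(1)>0$.
2. Since $E$ is connected and has positive diameter, Beurling's projection theorem gives $u(z)\le C\operatorname{dist}(z,E)^{1/2}$.

We also need a contour. Take all closed squares of a grid of side $\delta$ that come within distance $\delta$ of $E$, and let $\Gamma_\delta$ be the positively oriented boundary of their union. It has length at most $C/\delta$, and its points lie at distance between $\delta$ and $3\delta$ from $E$. Its winding number is one about points within $\delta$ of $E$, and zero about points farther than $3\delta$. The symbol $\oint$ includes Cauchy's normalizing constant.

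### B.1 Proof of Proposition 2.1

Let $P$ be as in Definition 2, with stationary law $\nu$. If $\nu f=0$, then $\|P^kf\|_\infty\le2\rho^k\|f\|_\infty$. All eigenvalues of $P$ on this subspace thus have modulus at most $\rho$. The set $E_S$ is compact because the set of matrices is, and symmetric because they are real. Replacing $P$ by $sP+(1-s)\mathbf 1\nu$, for $s\in[0,1]$, shows that it is star-shaped.

Mix a circulant stochastic matrix, with weight $\rho$, with the uniform one. The resulting eigenvalues cover $\rho$ times the convex hull of the $S$-th roots of unity. Hence $E_S$ contains $\rho$ and, for $S\ge3$, the disc of radius $\rho(1-5/S^2)$. For $S=2$ the eigenvalues are real, so $E_2=[-\rho,\rho]$.

Enlarging $E$ can only decrease $\theta(E,R)$. For a disc of radius $\rho'$,
$$\theta=\frac{\log(1/\rho')}{\log(R/\rho')},$$
which equals $2/(2+t_0\zeta)$ at $\rho'=\rho$ and $R=e^{\zeta/2}$. This proves monotonicity and the expansion.

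Finally, $I$ in (1) is a Schwarz–Christoffel map of the upper half-plane onto a rectangle. It sends $[-\rho,\rho]$ to the side $\operatorname{Re}I=0$, and the reflection of this interval in $\{|z|=R\}$ to the opposite side. By symmetry, the semicircle maps to the line midway between these sides. Extending $\operatorname{Re}I$ by conjugation gives $u=\operatorname{Re}I/I(R)$, which proves (1). The same argument proves the integral formula in (6). ∎

### B.2 Proof of Lemma 2.2

Let $j=\lceil L/(2\gamma)\rceil$, so that $n^{u/2}\le|\phi|^j\le e^\gamma n^{u/2}$. Let $F=\sum_{k\ge0}F_kz^k$ be the nonnegative-power part of the Laurent series of $\phi^j$ on $\rho<|z|<R$. Then $|F_k|\le Cn^{1/2}R^{-k}$ and
$$F(z)=\oint_{|w|=R'}\frac{\phi(w)^j}{w-z}\,dw,\qquad|z|\le1<R'<R.$$

Move the contour to $\Gamma_\delta$ with $\delta=2L^{-2}$. There $u\le C/L$, so $|\phi|^j\le C$. If $\operatorname{dist}(z,E)\le L^{-2}$, no residue is collected, and $|F(z)|\le C\delta^{-2}\le CL^4$. At $z=1$ a residue is collected, giving
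$$F(1)=\phi(1)^j+O(L^2),\qquad\phi(1)^j\ge n^{\theta/2}.$$

Truncating $F$ at degree $K=\lceil L/(2\log R)\rceil$ changes it by $O(1)$ on the unit disc. Replacing its coefficients by their real parts preserves all these bounds, because $E$ is symmetric and $\phi(1)>0$. Dividing the result by its value at $1$ gives $h$. ∎

### B.3 Proof of Lemma 2.5

The weight in $\Psi_{t,k}$ changes the policy to $\pi$ during periods $t,\dots,t+k$, and is at most $e^{\zeta(k+1)}$. This gives the conditional mean, as well as
$$\mathbb E|\Psi_{t,k}|\le\sqrt M,\qquad\mathbb E[\Psi_{t,k}^2]\le Me^{\zeta(k+1)}.$$
Covariances at lags up to $k$ are therefore at most $Me^{\zeta(k+1)}$. For $t'>t+k$, the variable $\Psi_{t,k}$ is $\mathcal F_{t+k+1}$-measurable, and mixing under $\pi_0$ gives
$$\big|\mathbb E[\Psi_{t',k}\mid\mathcal F_{t+k+1}]-v_k\big|\le2\rho^{t'-t-k-1}.$$
The covariance is then at most $4\sqrt M\rho^{t'-t-k-1}$. Summing over lags proves the claim. ∎

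### B.4 Proof of Lemma 2.6

The claim is trivial for a one-state unit. Otherwise, let $A$ be the restriction of $P$ to $\{f:\nu f=0\}$. Its characteristic polynomial $p$ has degree at most $d$ and roots in $E_S$. The absolute coefficients of $p$ sum to at most $(1+\rho)^d$, and $|p(1)|\ge(1-\rho)^d$. Thus $q^*=p/p(1)$ is feasible in (2). By Cayley–Hamilton, $q^*(A)=0$, which also shows that $\mu q^*(P)=\nu$.

Put $f=r-V_i\mathbf 1$. For feasible $q$, the $k$-th sum in (2) is within $2B\varepsilon$ of $\mu A^k(A-I)q(A)f$. This quantity vanishes at $q^*$. So $g=(A-I)\hat q(A)f$ satisfies $|\mu A^kg|\le4B\varepsilon$ for $k<d$. Since $\|A^kg\|_\infty\le4B$,
$$|\mu'A^kg|\le\eta:=4B\big(\varepsilon+\|\mu'-\mu\|_1\big),\qquad k<d.$$

Dividing $p(z)I-p(A)$ by $zI-A$ gives
$$(zI-A)^{-1}=\frac1{p(z)}\sum_{k<d}c_k(z)A^k,\qquad c_k(z)=\sum_{j>k}p_jz^{j-k-1}.$$
On $\Gamma_\delta$ we have $|c_k(z)|\le2^d$, $|p(z)|\ge\delta^d$ and $|z-1|\ge(1-\rho)/2$. In particular, $|\mu'(zI-A)^{-1}g|\le C\eta\delta^{-d}$ there. Cauchy's formula for matrices gives
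$$\mu'h(P)\hat q(P)r-V_i=\mu'h(A)(A-I)^{-1}g=\oint_{\Gamma_\delta}\frac{h(z)}{z-1}\,\mu'(zI-A)^{-1}g\,dz.$$
The contour has length at most $C/\delta$, and $d+1=S$. ∎

### B.5 Proof of Lemma 3.2

For a power series $g$, write $\|g\|_R^2=\sum_k|g_k|^2R^{2k}$ and $\|g\|_E=\max_E|g|$. We first record a form of the two-constants theorem:
$$|h(1)|\le C\|h\|_E^{1-\theta}\|h\|_R^\theta.\tag{14}$$
For a polynomial $h$, subharmonicity bounds $\log|h(1)|$ by the mean of $\log|h|$ at the Brownian exit point from $\Omega$. The exit law has mass $1-\theta$ on $E$. On the circle it is dominated by the exit law of the full disc, whose density with respect to normalized arc length is at most $(R+1)/(R-1)$. Jensen's inequality on the circle gives (14). Taking partial sums extends (14) to all $h$ with $\|h\|_R<\infty$.

Let $\Delta=c\epsilon^\theta$. Suppose that $\|g\|_R\le\Delta/\epsilon$ and $\|(1-z)^{-1}-g\|_E\le\Delta$. Applying (14) to $h=1-(1-z)g$ gives
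$$1\le C\Delta^{1-\theta}(1+\Delta/\epsilon)^\theta\le C(c^{1-\theta}+c),$$
which is false for small $c$. The ball $\{\|g\|_R\le\Delta/\epsilon\}$ is weakly compact, and point evaluations on $E$ are weakly continuous. Hence
$$\min_{\|g\|_R\le\Delta/\epsilon}\ \sup_{\|\kappa\|\le1}\ \operatorname{Re}\int\Big(\frac1{1-\lambda}-g(\lambda)\Big)d\kappa>\Delta,$$
where $\kappa$ ranges over finitely supported complex measures on $E$.

The objective is affine and continuous in each argument, so Sion's minimax theorem exchanges the minimum and supremum. Some $\kappa$ therefore satisfies
$$a:=\operatorname{Re}\int\frac{d\kappa}{1-\lambda}>\Delta+\frac\Delta\epsilon\Big(\sum_kR^{-2k}|\kappa_k|^2\Big)^{1/2}.$$
The measure $(\Delta/a)\kappa$ has all the required properties. ∎
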